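# Evaluator Ensembles Without a Known Covariance: Leave-One-Out Selection and the Price of the Best Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound for best-of-$K$ selection with a judge ensemble depends on the error variance in the direction of the aggregation weights. The best weights depend on a prompt-specific covariance that is not observed. We determine the additive price of matching their guarantee from the scores of a single prompt, without quality labels. For every compact convex family of weights, the price is governed by an effective dimension $d$, of order $\log J$ for convex combinations of $J$ judges and of order $J$ for a ball of signed weights. The best aggregator that scores responses one at a time pays $\Theta(\sqrt{\min\{d,\log K\}})$, even under i.i.d. Gaussian errors. We give a leave-one-out rule that pays $O(\sqrt{\log d})$ for independent log-concave sub-Gaussian errors, with arbitrary qualities and candidate-dependent error laws, and prove that the optimal order is $\sqrt{\log\min\{d,K\}}$. Both hypotheses matter. Without log-concavity, no rule improves on the order attained by fixed aggregators. Under predictably adaptive search with unrestricted qualities, the price is $\Theta(\sqrt{\log K})$, already for two judges.

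## 1 Introduction

Judge ensembles are used to keep a search procedure from exploiting the errors of any one reward model (Coste et al., 2024; Eisenstein et al., 2023). Afrin and Shihab (2026) quantify the protection. If the judges' errors have sub-Gaussian proxy matrix $\Gamma$, selecting among $K$ candidates with weights $\mathbf w$ incurs regret of order at most

$$\sqrt{\mathbf w^\top\Gamma\mathbf w\,\log K}.$$

The choice of weights can matter greatly. If two judges react to one spurious feature with errors $z$ and $2z$, their mean remains exploitable, whereas the weights $(2,-1)$ make no error at all.

Minimizing this bound requires $\Gamma$. That matrix describes errors relative to an unobserved target quality, and it may change with the prompt. We ask how close a selector can come to the bound of the best weighting when it sees only the $K\times J$ table of scores from which it must choose.

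The standard response to such uncertainty is pessimism: give each candidate its lowest score over all admissible weightings. This adds a term of order $\sqrt d$ to the best bound, where $d$ measures the size of the weight family. We show that no fixed function of a candidate's own scores does better at large search budgets.

Using the whole table reduces $d$ to $\log d$. Our rule scores each candidate with the weighting that is least impressed by the *other* candidates. Only a few candidates can then exceed a natural threshold, however large $K$ is. Under log-concavity, a large error is much less likely than a moderate one, so few exceedances imply that none is badly overstated. For convex combinations of judges, the price falls from $\sqrt{\log J}$ to $\sqrt{\log\log J}$. For signed weights, it falls from $\sqrt J$ to $\sqrt{\log J}$.

Pessimism, leave-one-out scoring, and label-free weighting are all established ideas. Our contribution is a selection rule that combines them, together with matching lower bounds for every convex weight family. The bounds also separate Gaussian errors, sub-Gaussian errors, and adaptive search, three settings that share one guarantee when the weights are given.

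## 2 Related Work

The closest work is Afrin and Shihab (2026), whose score model and joint tail condition we adopt. They bound regret for fixed weights, extend the bound to predictable adaptation, and note that minimum-variance weights optimize it. They also show that judge scores alone cannot identify common-mode error. Our results respect that limit: we assume that errors are centered given the qualities, and we match the best weighting's bound without estimating its value.

Coste et al. (2024) study minimum and uncertainty-penalized ensemble objectives. Liu et al. (2025) and Yu et al. (2026) analyze pessimistic best-of-$N$ selection with uncertainty estimates learned from training data, and max-min optimization over a set of models is standard in offline reinforcement learning (Xie et al., 2021). We use a max-min lottery as one branch of our rule. The improvement comes from deciding when to override it.

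Weights can be learned without labels under structural assumptions (Dawid and Skene, 1979). Kohli (2026) and Rozza et al. (2026) evaluate such methods on language-model panels. If all candidates share one error covariance, minimizing the variance of the aggregate score recovers the best weights in the population limit, as in minimum-variance beamforming (Capon, 1969). The sampling error of that method grows with the spread of the qualities, and an average variance need not describe the candidates that compete for selection. Our main theorem restricts neither the spread nor how the error law varies within its sub-Gaussian bound.

Two counting arguments are borrowed from other areas. The first half of Lemma 4 is the support-constraint bound for convex programs (Calafiore and Campi, 2005). The second half adapts the analysis of simultaneous errors of independently trained learners in Aden-Ali et al. (2024). Lemma 5 is a quantitative form of the increasing-failure-rate property (Barlow and Proschan, 1975).

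## 3 Setup

Fix a prompt, $J\ge2$ judges, and $K\ge2$ candidates. Candidate $k$ receives the score vector

$$\mathbf r_k=q_k\mathbf 1+\mathbf e_k\in\mathbb R^J .$$

The target qualities $q_k$ are arbitrary fixed numbers, and random qualities are covered by conditioning on them. An offset common to all judges can be absorbed into $q$. Corollary 7 treats judge-specific offsets.

The selector is given a compact convex family $\mathcal W\subset\{\mathbf w:\mathbf 1^\top\mathbf w=1\}$ with more than one point, and an error scale $V>0$.

**Assumption 1 (Independent sub-Gaussian errors).** The vectors $\mathbf e_1,\dots,\mathbf e_K$ are independent. For an unknown positive semidefinite matrix $\Gamma$,

$$\mathbb E\exp(\mathbf t^\top\mathbf e_k)\le\exp(\tfrac12\mathbf t^\top\Gamma\mathbf t)\quad\text{for all }\mathbf t,k,\qquad \max_{\mathbf w\in\mathcal W}\mathbf w^\top\Gamma\mathbf w\le V. \tag{1}$$

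**Assumption 2 (Log-concave errors).** The law $\mu_k$ of each $\mathbf e_k$ satisfies $\mu_k(\lambda E+(1-\lambda)F)\ge\mu_k(E)^\lambda\mu_k(F)^{1-\lambda}$ for convex sets $E,F$ and $0<\lambda<1$.

Assumption 2 holds for all Gaussian laws, including degenerate ones, and for uniform laws on convex bodies. Judges may be dependent, and $\mu_k$ may vary with the candidate and its quality.

A *rule* returns a possibly random index $\hat k$ from the scores, $\mathcal W$, and $V$. Its regret is $\mathrm{Reg}=q^*-\mathbb E q_{\hat k}$, where $q^*=q_{k^*}=\max_kq_k$. Let

$$v_*=\min_{\mathbf w\in\mathcal W}\mathbf w^\top\Gamma\mathbf w .$$

Maximizing a fixed weighted score gives $q^*-q_{\hat k}\le\mathbf w^\top\mathbf e_{\hat k}-\mathbf w^\top\mathbf e_{k^*}$. A selector who knows $\Gamma$ can therefore guarantee regret at most $\sqrt{2v_*\log K}$. For a class of instances, we define the *price* of not knowing $\Gamma$ as

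$$\Pi=\inf_{\text{rules}}\ \sup_{\text{instances}}\ \frac{\mathrm{Reg}-\sqrt{2v_*\log K}}{\sqrt V}.$$

By scaling, $\Pi$ does not depend on $V$. Our main upper bounds hold for a finer benchmark, the error envelope of the best weighting in hindsight:

$$B=\min_{\mathbf w\in\mathcal W}\max_{k\le K}(\mathbf w^\top\mathbf e_k)_+,\qquad \mathbb EB\le\sqrt{2v_*\log(K+1)}\le\sqrt{2v_*\log K}+\tfrac13\sqrt V. \tag{2}$$

Throughout, $c$, $C$, and the constants implicit in $\asymp$ are positive and universal.

## 4 Unknown Covariance Under Finite Search

### 4.1 What a fixed aggregator pays

Let $\mathbf g_\Gamma\sim\mathcal N(0,\Gamma)$. Define the width and effective dimension of the weight family by

$$\omega=\sup\Big\{\mathbb E\max_{\mathbf w\in\mathcal W}\mathbf w^\top\mathbf g_\Gamma:\ \max_{\mathbf w\in\mathcal W}\mathbf w^\top\Gamma\mathbf w\le1\Big\},\qquad d=\max\{2,\omega^2\}. \tag{3}$$

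These depend only on $\mathcal W$. Cauchy–Schwarz gives $d\le J$, and a polytope with $N$ vertices has $\omega^2\le2\log N$. For the simplex, taking $\Gamma=I$ shows that $d\asymp\log J$. For a Euclidean ball of signed weights around $\mathbf 1/J$, taking $\Gamma$ proportional to $I-\mathbf 1\mathbf 1^\top/J$ shows that $d\asymp J$.

An *aggregator* is a rule that maximizes $a(\mathbf r_k)$, with uniform tie-breaking, for a measurable function $a$ chosen in advance. Examples include the mean, the minimum, uncertainty penalties, and weights fitted on other prompts.

**Proposition 3 (Price for aggregators).** When rules are restricted to aggregators, the price under Assumption 1 is $\asymp\sqrt{\min\{d,\log K\}}$. The lower bound already holds for i.i.d. Gaussian errors.

The order $\sqrt d$ is attained by the pessimistic score $a(\mathbf r)=\min_{\mathbf w\in\mathcal W}\mathbf w^\top\mathbf r$. To improve on it, the score of a candidate must depend on the other candidates.

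### 4.2 Letting the other candidates choose the weights

For nonempty $I\subset[K]$, define

$$T_I=\min_{\mathbf w\in\mathcal W}\max_{k\in I}\mathbf w^\top\mathbf r_k ,$$

and let $\mathbf w_I$ be the minimizer of least Euclidean norm. Let $\mathbf w_\emptyset$ be any fixed element of $\mathcal W$. Write $T=T_{[K]}$ and $T_{-k}=T_{[K]\setminus k}\le T$.

The minimax theorem provides a lottery $\mathbf p$ over candidates such that $\sum_kp_k\mathbf w^\top\mathbf r_k\ge T$ for every $\mathbf w\in\mathcal W$. Consequently,

$$\sum_kp_kq_k\ge T-B. \tag{4}$$

The lottery is adequate unless some candidate has quality well above $T$. The rule looks for such a candidate using scores $S_k$ and a margin $h$.

> **Selection rule.** If $\max_kS_k>T+h$, return a maximizer of $S_k$. Otherwise, draw a candidate from $\mathbf p$.

The *plain* version uses

$$S_k=\mathbf w_{[K]\setminus k}^\top\mathbf r_k,\qquad h=\sqrt{2V\log(eJ)}.$$

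The *subsampled* version draws three independent uniformly random subsets $I_1,I_2,I_3$ of $[K]$ and uses

$$S_k=\min_{i\le3}\mathbf w_{I_i\setminus k}^\top\mathbf r_k-\frac{2}{\sqrt d}\,s(\mathbf r_k),\qquad h=2\sqrt{V\log(44d^2)}.$$

Here $s(\mathbf r)=\max_{\mathcal W}\mathbf w^\top\mathbf r-\min_{\mathcal W}\mathbf w^\top\mathbf r$ measures disagreement. It is a seminorm, and $s(\mathbf r_k)=s(\mathbf e_k)$. Both versions solve $O(K)$ convex programs, and any upper bound on $d$ may replace $d$.

The analysis rests on two lemmas. The first makes no assumption about the errors.

**Lemma 4 (Few exceedances).** For every score table, the plain scores satisfy $S_k>T_{-k}$ for at most $J$ indices. For the subsampled scores, the expected number of such indices over the three subsets is at most $22d^2$.

**Lemma 5 (Overshoot).** Let $\mathbf e$ be log-concave and $f$ concave, and write $G(y)=\mathbb P\{f(\mathbf e)>y\}$. Suppose that $G(y)\le e^{-y^2/2}$ for $y\ge0$, and that $G(-b)\ge\gamma>0$ for some $b\ge0$. Then, for every $a\in\mathbb R$ and $y\ge h>0$,

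$$G(\max\{y,a+h\})\le\frac1\gamma\exp\Big(-\frac{hy^2}{2(y+b)}\Big)\,G(a).$$

Lemma 5 compares the probability of clearing a threshold by a margin with the probability of clearing it at all. When it is summed over candidates, the count in Lemma 4 takes the place of $K$ in the union bound.

**Theorem 6 (Label-free oracle inequality).** Under Assumptions 1 and 2, the plain rule satisfies

$$\mathrm{Reg}\le\mathbb EB+\sqrt{2V\log(eJ)}+1.1\sqrt V,$$

and the subsampled rule satisfies

$$\mathrm{Reg}\le\mathbb EB+C\sqrt{V\log d}.$$

By (2), the search budget now multiplies only the smallest variance $v_*$. If some unknown weighting makes no error, regret stays bounded as $K\to\infty$, uniformly over the qualities.

**Corollary 7 (Unknown prompt offsets).** Suppose instead that $\mathbf r_k=q_k\mathbf 1+\mathbf b+\mathbf e_k$ for an arbitrary unknown $\mathbf b\in\mathbb R^J$. Under Assumptions 1 and 2, there is a rule with $\mathrm{Reg}\le\mathbb EB+C\sqrt{V\log d}$.

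### 4.3 A tail bound alone is not enough

The next result shows that Theorem 6 has the right order and that Assumption 2 cannot be dropped.

**Theorem 8 (Price for arbitrary rules).** For every family $\mathcal W$ and every $K\ge2$:

(a) Under Assumptions 1 and 2, $\Pi\asymp\sqrt{\log\min\{d,K\}}$. The lower bound already holds for i.i.d. Gaussian errors.

(b) Under Assumption 1 alone, $\Pi\asymp\sqrt{\min\{d,\log K\}}$.

The obstruction in (b) is a rare error that is large whenever it occurs. Such an error satisfies (1), yet produces none of the moderate exceedances that would expose it. All of our lower bounds use instances with $v_*=0$, so they persist if the benchmark is multiplied by any constant. Table 1 lists the resulting orders.

| Weight family | Log-concave errors, any rule | Log-concave errors, aggregators | Sub-Gaussian errors, any rule |
|---|---|---|---|
| Simplex | $\sqrt{\log\log J}$ | $\sqrt{\log J}$ | $\sqrt{\log J}$ |
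| Ball of signed weights | $\sqrt{\log J}$ | $\sqrt J$ | $\sqrt J$ |
| General $\mathcal W$ | $\sqrt{\log d}$ | $\sqrt d$ | $\sqrt d$ |

*Table 1: Order of the price, maximized over $K$. Assumption 1 holds in every column, and the first two rows are for large $J$.*

### 4.4 Predictable adaptation has a price

In the adaptive model, $\mathcal F_{k-1}$ contains the earlier candidates, their scores, and the generator's randomness, and $q_k$ is $\mathcal F_{k-1}$-measurable. Condition (1) and Assumption 2 hold for $\mathbf e_k$ conditionally on $\mathcal F_{k-1}$, and regret is $\mathbb E[q^*-q_{\hat k}]$. For known weights, Afrin and Shihab (2026) show that adaptation leaves their bounds unchanged. For unknown weights, its effect depends on the range of the qualities.

**Theorem 9 (Adaptive search).** Suppose qualities lie in $[0,\Lambda\sqrt V]$ for a declared integer $\Lambda\ge2$. For every $\mathcal W$, the price in the adaptive model satisfies

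$$c\sqrt{\log\min\{K,\Lambda\}}\le\Pi\le2\sqrt{2\log K},$$

and the lower bound holds for conditionally Gaussian errors. If $\mathcal W$ is a polytope with $N$ vertices, then also $\Pi\le C\sqrt{\log(\Lambda+\log N)}$.

With unrestricted qualities, the price is therefore $\asymp\sqrt{\log K}$, even for two judges. For a polytope and $\Lambda\ge\log N$, it is $\asymp\sqrt{\log\min\{K,\Lambda\}}$.

## 5 Conclusion and Implications

The guarantee of the best ensemble weighting is available without labels and without its covariance. For independent log-concave errors, the additional regret has optimal order $\sqrt{V\log\min\{d,K\}}$. Attaining this order at large budgets requires scoring candidates jointly, so a comparison among fixed aggregation rules does not reveal the limits of a panel. Once the weights are unknown, the shape of the error law and the adaptivity of the search each change the attainable order of regret.

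## Limitations

We require errors to be centered given the qualities, which is stronger than the centering used by Afrin and Shihab (2026). Theorem 6 also needs independence across candidates, log-concavity, and a declared scale $V$. Log-concavity excludes nondegenerate discrete errors. The guarantees hold in expectation, including over the lottery, and their benchmark is the best weighting's error envelope, which can exceed its actual regret. The subsampled rule has large constants, and we claim no numerical advantage over minimum aggregation for small panels. Theorem 9 leaves a gap for non-polytopal families and for $\Lambda<\log N$. We report no experiments.

## Ethics Statement

This work is theoretical and uses no data. Its lower-bound constructions are abstract and do not target any deployed evaluator.

## Appendix A: Proofs

### A.1 Standard facts

**(F1)** The maximum of $n$ centered variables with sub-Gaussian proxy $v$ has mean at most $\sqrt{2v\log n}$, whatever their dependence. The maximum of $n$ independent standard normals has mean $\nu_n\ge c\sqrt{\log n}$.

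**(F2)** If $\mathbf e$ has proxy matrix $\Gamma$, then $\mathbb E\max_{\mathcal W}\mathbf w^\top\mathbf e\le C\,\mathbb E\max_{\mathcal W}\mathbf w^\top\mathbf g_\Gamma$. This is Talagrand's comparison inequality (Vershynin, 2018, §8.6). Applied to $\pm\mathbf e_k$, it shows that $s(\mathbf e_k)$ and $\max_{\mathcal W}|\mathbf w^\top\mathbf e_k|$ have mean at most $C\sqrt{Vd}$.

**(F3)** For a bounded set of vectors $\mathbf t$, a 1-Lipschitz function $\phi$, independent signs $\varepsilon_k$, and independent standard normals $g_k$ (Ledoux and Talagrand, 1991, Chapter 4),

$$\mathbb E\sup_{\mathbf t}\sum_k\varepsilon_k\phi(t_k)\le\mathbb E\sup_{\mathbf t}\sum_k\varepsilon_kt_k\le\sqrt{\pi/2}\ \mathbb E\sup_{\mathbf t}\sum_kg_kt_k .$$

**(F4)** Let $\mathcal T$ be a compact subset of the unit ball with Gaussian width $\omega'=\mathbb E\max_{\mathcal T}\mathbf t^\top\mathbf g_I$. For a standard Gaussian matrix $Q$ with $m$ rows, put $\psi(\mathbf u)=\max_{\mathcal T}\mathbf u^\top Q\mathbf t$. Over unit vectors $\mathbf u$, we have $\mathbb E\min\psi\ge\omega'-\sqrt m$ and $\mathbb E\max\psi\le\omega'+\sqrt m$ (Gordon, 1985).

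**(F5)** For $n\le m$, the least singular value of an $n\times m$ standard Gaussian matrix is at least $\sqrt m-\sqrt n-t$ with probability at least $1-2e^{-ct^2}$ (Vershynin, 2018, §7.3).

**(F6)** A nondegenerate centered log-concave variable is positive with probability at least $1/e$ (Lovász and Vempala, 2007, §5).

**(F7)** Exponential weights with $N$ experts, rate $\eta$, and losses in $[-1,1]$ has regret at most $(\log N)/\eta+\eta n/2$ after $n$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

### A.2 Upper bounds

Throughout this subsection, rescale so that $V=1$.

**Proof of Lemma 4, plain scores.** Order the pairs $(\mathbf w,t)\in\mathcal W\times\mathbb R$ lexicographically by $(t,\|\mathbf w\|)$. Then $(\mathbf w_I,T_I)$ is the unique least pair satisfying the constraints $\mathbf w^\top\mathbf r_l\le t$ for $l\in I$. Let $z_0$ be this pair for $I=[K]$, and let $z_k$ be this pair for $I=[K]\setminus k$. If $S_k>T_{-k}$, then $z_k$ violates constraint $k$, so it differs from $z_0$ and strictly precedes it.

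Suppose there are $J+1$ such indices. Together with $z_0$, they give $J+2$ points in an affine space of dimension $J$. By Radon's theorem, these split into two groups whose convex hulls share a point $z$. Each constraint is violated by at most one of the points, so it holds throughout one of the groups and hence at $z$. But $z$ is also a convex combination of the group that excludes $z_0$, so it strictly precedes $z_0$. This contradicts the definition of $z_0$. ∎

**Proof of Lemma 4, subsampled scores.** Put $\eta=d^{-1/2}$ and $s_k=s(\mathbf r_k)$. Since $\mathbf w_{[K]}^\top\mathbf r_k\le T$, every $\mathbf w\in\mathcal W$ has $\mathbf w^\top\mathbf r_k\le T+s_k$. If $p_k\le\eta/2$, deleting $k$ from the lottery and renormalizing gives

$$T_{-k}\ge\frac{T-p_k(T+s_k)}{1-p_k}\ge T-\eta s_k .$$

At most $2/\eta$ indices have $p_k>\eta/2$. For any other index, $S_k>T_{-k}$ requires $\mathbf w_{I_i\setminus k}^\top\mathbf r_k>T+\eta s_k$ for all three subsets. The expected count is therefore at most $2\sqrt d+\sum_k\theta_k^3$, where

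$$\theta_k=\mathbb P_I\{\mathbf w_{I\setminus k}^\top\mathbf r_k>T+\eta s_k\}$$

and $I$ is a uniformly random subset of $[K]$.

If $\theta_k>0$, some weighting scores $k$ above $T$, while $\mathbf w_{[K]}$ scores it at most $T$. Hence $s_k>0$, and $\mathbf x_k=(\mathbf r_k-T\mathbf 1)/s_k$ satisfies $|\mathbf w^\top\mathbf x_k|\le1$ on $\mathcal W$.

Fix a set $R$ of $n$ indices with $\theta_k>0$. Let $\varepsilon_k=-1$ for $k\in I$ and $\varepsilon_k=1$ otherwise. For $k\in I$, we have $\mathbf w_I^\top\mathbf r_k\le T_I\le T$, so $(\mathbf w_I^\top\mathbf x_k)_+=0$. The event $k\notin I$ has probability $1/2$ and is independent of $I\setminus k$. Therefore

$$\frac\eta2\sum_{k\in R}\theta_k\le\mathbb E\sum_{k\in R}\varepsilon_k(\mathbf w_I^\top\mathbf x_k)_+\le\sqrt{\frac\pi2}\ \mathbb E\max_{\mathbf w\in\mathcal W}\mathbf w^\top\sum_{k\in R}g_k\mathbf x_k\le\sqrt{\frac{\pi nd}2}.$$

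The second inequality is (F3). The third is (3), because every $\mathbf w\in\mathcal W$ has variance at most $n$ under the covariance $\sum_{k\in R}\mathbf x_k\mathbf x_k^\top$.

Taking $R$ to index the $n$ largest values shows that the $n$th largest $\theta_k$ is at most $\sqrt{7d^2/n}$. Hence

$$\sum_k\theta_k^3\le\int_0^\infty\min\{1,(7d^2/t)^{3/2}\}\,dt=21d^2 .$$

Finally, $2\sqrt d\le d^2$ because $d\ge2$. ∎

**Proof of Lemma 5.** By concavity, the sets $E_y=\{f>y\}$ are convex and satisfy $\lambda E_y+(1-\lambda)E_{y'}\subset E_{\lambda y+(1-\lambda)y'}$. Thus $H=-\log G$ is convex.

Let $u=\max\{y,a+h\}$, and assume $G(u)>0$, since otherwise there is nothing to prove. Because $u-h\ge-b$, the average slope of $H$ on $[u-h,u]$ is at least its average slope on $[-b,u]$. Therefore

$$H(u)-H(u-h)\ge\frac h{u+b}\Big(\frac{u^2}2-\log\frac1\gamma\Big)\ge\frac{hy^2}{2(y+b)}-\log\frac1\gamma .$$

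The claim follows from $G(u-h)\le G(a)$. ∎

**Proof of Theorem 6.** Let $\zeta_k=S_k-q_k$. Condition on the random subsets and on the errors of all candidates other than $k$. Then $T_{-k}$ is fixed, and $\zeta_k=f_k(\mathbf e_k)$ for a fixed concave function $f_k$. Moreover, $f_k(\mathbf e)\le\mathbf w^\top\mathbf e$ for a fixed $\mathbf w\in\mathcal W$, which gives the tail hypothesis of Lemma 5.

For plain scores, $\zeta_k$ is centered, so (F6) allows $b=0$ and $\gamma=1/e$. If $\zeta_k=0$ almost surely, the conclusion of the lemma is trivial. For subsampled scores, (F2) bounds the conditional mean of $|\zeta_k|$ by a universal constant $C_0$. Markov's inequality then allows $b=2C_0$ and $\gamma=1/2$.

Define

$$X=\max\big(\{h\}\cup\{\zeta_k:S_k>T_{-k}+h\}\big).$$

Apply Lemma 5 with $a=T_{-k}-q_k$, remove the conditioning, and sum over $k$. For $y\ge h$,

$$\mathbb P(X>y)\le\frac1\gamma\exp\Big(-\frac{hy^2}{2(y+b)}\Big)\sum_k\mathbb P(S_k>T_{-k}). \tag{5}$$

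Now use Lemma 4. For plain scores, the right side is at most $e^{-h(y-h)/2}$, so $\mathbb EX\le h+2/h\le h+1.1$. For subsampled scores, it is at most $e^{-h(y-h)/4}$ when $y\ge\max\{h,b\}$, so $\mathbb EX\le h+b+4/h$.

Let $L=\max\{T+h,\max_kS_k\}$. If the rule returns a maximizer of $S_k$, that candidate has $L=S_k>T+h\ge T_{-k}+h$, so its quality is at least $L-X$. Otherwise $L=T+h$, and (4) bounds the lottery's mean quality below by $L-h-B$. In both cases,

$$\text{mean selected quality}\ \ge L-X-B. \tag{6}$$

Finally, $\mathbb EL\ge\mathbb ES_{k^*}$, which equals $q^*$ for plain scores and is at least $q^*-C_0$ for subsampled scores. Taking expectations in (6) proves both bounds. ∎

**Proof of Corollary 7.** Let $n=\lceil d\rceil$. If $K\le n+1$, any fixed weighting suffices by (F1).

Otherwise, subtract the average of the first $n$ score vectors from every score vector. This removes $\mathbf b$, shifts all qualities equally, and replaces $\mathbf e_k$ by $\mathbf e_k-\bar{\mathbf e}$. The vector $\bar{\mathbf e}$ has proxy $\Gamma/n$, so $\delta=\max_{\mathcal W}|\mathbf w^\top\bar{\mathbf e}|$ has mean at most $C$ by (F2). We measure quality on the shifted scale below.

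Run the subsampled rule on the remaining candidates, and condition on the first $n$. Since $|f_k(\mathbf e-\bar{\mathbf e})-f_k(\mathbf e)|\le4\delta$, Lemma 5 applies to $\zeta_k-4\delta$ with $b$ replaced by $b+8\delta$. The conditional mean of $X$ is thus at most $h+C+12\delta$, and (6) holds with $B+\delta$ in place of $B$.

Among the first $n$ candidates, let $L'$ be the largest score under $\mathbf w_\emptyset$. Its maximizer has quality at least $L'-\delta-\max_{k\le n}|\mathbf w_\emptyset^\top\mathbf e_k|$. Return that candidate if $L'>L$, and the subsampled rule's choice otherwise. Whichever group contains $k^*$, we have $\mathbb E\max\{L,L'\}\ge q^*-C$. The regret is therefore at most $\mathbb EB+h+\sqrt{2\log(2n)}+C$. ∎

**Upper bounds in Proposition 3 and Theorem 8.** Any fixed weighting has regret at most $\sqrt{2\log K}$. Together with Theorem 6 and (2), this gives the upper bound in Theorem 8(a).

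For the pessimistic aggregator, let $\mathbf w_*$ attain $v_*$. Then

$$q_{\hat k}+\mathbf w_*^\top\mathbf e_{\hat k}\ge a(\mathbf r_{\hat k})\ge a(\mathbf r_{k^*})=q^*+\min_{\mathcal W}\mathbf w^\top\mathbf e_{k^*}.$$

By (F1) and (F2), its regret is at most $\sqrt{2v_*\log K}+C\sqrt d$. This gives the other two upper bounds. ∎

**Upper bounds in Theorem 9.** A fixed weighting loses at most $\max_k\mathbf w^\top\mathbf e_k-\min_k\mathbf w^\top\mathbf e_k$, whose mean is at most $2\sqrt{2\log K}$ by (F1).

For a polytope, put $\ell=\log(eN)$, $\eta=\ell^{-1/2}$, and $M=\lceil2\ell^2\rceil$. For each threshold $t\in\{0,\dots,\Lambda\}$, scan the candidates in order while maintaining exponential weights on the vertices, with rate $\eta$. Let $\mathbf w_k^t$ be the resulting mixture before candidate $k$, and set

$$S_k^t=(\mathbf w_k^t)^\top\mathbf r_k-\eta s(\mathbf r_k),\qquad\zeta_k^t=S_k^t-q_k .$$

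When $S_k^t>t$, record an exceedance and charge each vertex $\mathbf v$ the loss $(\mathbf v^\top\mathbf r_k-t)/s(\mathbf r_k)$, or zero if $s(\mathbf r_k)=0$. After $M$ exceedances, the scan closes and its weights are frozen.

A scan with $t\ge T$ never closes. At each of its exceedances, $\mathbf w_{[K]}$ scores the candidate at most $t$ and $\mathbf w_k^t$ scores it above $t$. Thus $s(\mathbf r_k)>0$ and all losses lie in $[-1,1]$. The mixture's loss exceeds $\eta$, while that of $\mathbf w_{[K]}$ is nonpositive. After $n$ exceedances, (F7) gives $\eta n<(\log N)/\eta+\eta n/2$, so $n<M$.

Let $h=2\sqrt{\log(2M(\Lambda+1))}$. If $T>\Lambda$, the rule draws from $\mathbf p$, which loses at most $B$ by (4). Otherwise it sets $t=\max\{0,\lceil T\rceil\}$. It returns a maximizer of $S_k^t$ if the maximum exceeds $t+h$, and draws from $\mathbf p$ if not.

Let $X$ be the maximum of $h$ and all $\zeta_k^t$ such that scan $t$ is open at step $k$ and $S_k^t>t+h$. Given $\mathcal F_{k-1}$, (F1) bounds the mean of $|\zeta_k^t|$ by 4, so Lemma 5 applies with $b=8$ and $\gamma=1/2$. Whether a scan is open is $\mathcal F_{k-1}$-measurable, and open scans record at most $M(\Lambda+1)$ exceedances in total. The argument for (5) therefore gives $\mathbb EX\le h+C$.

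For $j\in\{0,\dots,\Lambda\}$, let $\kappa_j$ be the first index with quality at least $j$. The event $\{\kappa_j=k\}$ belongs to $\mathcal F_{k-1}$, so the error at $\kappa_j$ retains its conditional sub-Gaussian bound. Define $Z=\max_{j,t}|\zeta_{\kappa_j}^t|$, counting nonexistent indices as zero. By (F1),

$$\mathbb EZ\le\sqrt{2\log(2(\Lambda+1)^2)}+2\eta\sqrt{2\log(2N(\Lambda+1))}\le C\sqrt{\log\Lambda}.$$

Taking $j=\lfloor q^*\rfloor$ gives $\max_kS_k^t\ge q^*-1-Z$. A returned maximizer thus loses at most $1+Z+X$. If the lottery is used, then $q^*\le t+h+1+Z$, and its mean quality is at least $\max\{0,T-B\}\ge t-1-B$. In every case the loss is at most $B+X+Z+2$. The bound (2) does not need independence, so the claim follows. ∎

### A.3 Lower bounds

We first reduce every weight family to a Euclidean ball, using the Gaussian proof of the Dvoretzky–Milman theorem.

**Lemma 10 (Euclidean image).** Let $m=1$ or $1\le m\le d/10$, and let $\mathbb B$ be the unit ball of $\mathbb R^m$. There is a matrix $A$ with $\mathbb B\subset A\mathcal W\subset2\mathbb B$.

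*Proof.* For $m=1$, take an affine function mapping $\mathcal W$ onto $[-1,1]$. It agrees with a linear function because $\mathbf 1^\top\mathbf w=1$.

Otherwise, (3) provides $\Gamma$ such that $\mathcal T=\Gamma^{1/2}\mathcal W$ lies in the unit ball and has width greater than $3\sqrt m$. By (F4), $\mathbb E[2\min\psi-\max\psi]>0$. Some realization of $Q$ therefore has $\max\psi<2\min\psi$, which forces $\min\psi>0$. Since $\psi$ is the support function of the convex set $Q\mathcal T$, we may take $A=Q\Gamma^{1/2}/\min\psi$. ∎

For $\beta\in\mathbb B$ and random vectors $U_k\in\mathbb R^m$ with proxy matrix $I$, set

$$\mathbf e_k=(\beta^\top U_k)\mathbf 1-A^\top U_k .$$

Then $\mathbf w^\top\mathbf e_k=(\beta-A\mathbf w)^\top U_k$, so (1) holds with $V=9$ and $v_*=0$. Writing

$$Y_k=q_k+\beta^\top U_k, \tag{7}$$

we have $\mathbf r_k=Y_k\mathbf 1-A^\top U_k$. Thus $\mathbf r_k$ and the row $(Y_k,U_k)$ determine each other through maps that do not involve $\beta$. It suffices to bound regret below in model (7), and we may average over a prior on instances. We repeatedly use the fact that shifting a uniform law on an interval of length $L$ by $x$ changes it by at most $|x|/L$ in total variation.

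**Padding.** For i.i.d. standard Gaussian $U_k$, a Bayes lower bound with $n$ candidates extends to any $K>n$. Given a rule for $K$ candidates, append artificial rows with $U_k$ standard Gaussian and $Y_k$ independent and uniform on $[-2L,-L]$. Return candidate 1 if the rule picks an artificial row. The padded table is within total variation $K/L$ of one from (7) whose additional qualities are uniform on $[-2L,-L]$. On each instance, the limit superior of the derived rule's regret as $L\to\infty$ is therefore at most the original rule's worst-case regret. The loss is bounded by the range of the $n$ qualities, which is integrable under our priors, so the same holds for the Bayes regret.

**A constant lower bound.** Take $m=1$, two qualities independent and uniform on $[0,1]$, standard Gaussian $U_k$, and a uniform sign $\beta$. With positive probability, all four numbers $Y_k\pm U_k$ lie in $(0,1)$ and $|Y_1-Y_2|<|U_1-U_2|$. On this event, the two signs are equally likely and rank the candidates oppositely. The Bayes regret is thus a positive universal constant.

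Padding extends this bound to every $K$. For Theorem 9, pad instead with error-free candidates of quality zero. We may therefore assume below that $\min\{d,K\}$, or $\min\{\Lambda,K\}$ for Theorem 9, exceeds any fixed constant.

**Lower bound in Proposition 3.** Let $m=\lfloor\min\{d/10,\frac13\log(K-1)\}\rfloor$. Draw $\mathbf g\sim\mathcal N(0,I_m)$ and set $\beta=\mathbf g/\|\mathbf g\|$. Let all $U_k$ be independent standard Gaussians. Candidate 1 has quality uniform on $[0,100]$, and the others have independent qualities uniform on $\mathcal I=[-\sqrt m,-\sqrt m/2]$.

We show that some poor candidate imitates candidate 1. Draw $\mathbf g'\sim\mathcal N(0,I_m)$ and $Y^\circ$ uniform on $[0,100]$ independently, and put

$$U^\circ=(\mathbf g+\mathbf g')/\sqrt2,\qquad q^\circ=Y^\circ-\beta^\top U^\circ .$$

Since $q^\circ=-\sqrt{m/2}+O_{\mathbb P}(1)$, the events $q^\circ\in\mathcal I$ and $\|\mathbf g\|^2\le2m$ hold with probability $1-o(1)$ as $m\to\infty$.

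Given such a $\mathbf g$, we have $U^\circ\sim\mathcal N(\mathbf g/\sqrt2,I/2)$. On $\mathcal I\times\mathbb R^m$, the density of $(q^\circ,U^\circ)$ divided by that of a poor candidate's $(q_k,U_k)$ is at most

$$\frac{\sqrt m}{200}\,2^{m/2}e^{\|\mathbf g\|^2/2}\le e^{2m}.$$

There are $K-1\ge e^{3m}$ poor candidates. Rejection sampling therefore gives a coupling, independent of $(q_1,U_1)$, in which one of them equals $(q^\circ,U^\circ)$ with probability $1-o(1)$. That candidate's row is $(Y^\circ,U^\circ)$.

Replacing $Y_1$ by $q_1$ changes the joint law of the rows and $(Y^\circ,U^\circ)$ by at most $1/100$. After this replacement, row 1 is an independent copy of $(Y^\circ,U^\circ)$. Any aggregator thus selects candidate 1 with probability at most $0.51+o(1)$. Its regret is at least $(0.49-o(1))\sqrt m/2$. ∎

**Lower bound in Theorem 8(a).** Let $m=\lfloor d/10\rfloor$ and $n=\min\{K,\lfloor m/16\rfloor\}$. Draw $q\sim\mathcal N(0,I_n)$, $\beta\sim\mathcal N(0,I_m/(2m))$, and a standard Gaussian $n\times m$ matrix $U$, all independently. Put $\Omega=UU^\top/(2m)$.

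The posterior mean of $q$ is $(I+\Omega)^{-1}Y$. Given $U$, it is a centered Gaussian vector with covariance $(I+\Omega)^{-1}\preceq I$. By (F5), $\Omega\succeq I/8$ with probability $1-o(1)$, and then this covariance is at most $\frac89I$.

No rule has expected quality above the expected maximum of the posterior mean. By Jensen's inequality, the expected maximum of a centered Gaussian vector increases with its covariance in the semidefinite order. The Bayes regret is therefore at least $(1-\sqrt{8/9}-o(1))\nu_n$.

The inadmissible event $\|\beta\|>1$ has probability $o(1)$ and is independent of $q$. Since the range of $q$ has mean $2\nu_n$, this event contributes only $o(\nu_n)$. Padding and (F1) now give the lower bound $c\sqrt{\log\min\{d,K\}}$. ∎

**Lower bound in Theorem 8(b).** Let $m=\lfloor\min\{d/10,\log K\}\rfloor$, and draw $\beta$ uniformly from $\{\pm m^{-1/2}\}^m$. One good candidate, at a uniformly random index, has quality uniform on $[0,100]$ and $U$ uniform on $\{\pm1\}^m$. Every other candidate has $q_k+\sqrt m$ uniform on $[0,100]$ and $U_k=\xi_k\sqrt m\,\beta$. Here $\xi_k$ equals each of $\pm1$ with probability $1/(2K)$ and is zero otherwise. All these draws are independent.

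Given $\beta$, the good candidate's $U$ has proxy $I$. So do the others, because $m^j/j!\le e^m\le K$ and $(2j)!\ge2^j(j!)^2$ imply

$$\mathbb Ee^{\mathbf t^\top U_k}=1+\frac1K\sum_{j\ge1}\frac{m^j(\mathbf t^\top\beta)^{2j}}{(2j)!}\le e^{\|\mathbf t\|^2/2}.$$

With probability $\frac12(1-1/K)^{K-1}\ge1/(2e)$, exactly one $\xi_k$ is nonzero and it equals $+1$. Condition on this event. That candidate's row is uniform on $[0,100]\times\{\pm1\}^m$, and the other poor rows are independent of $\beta$.

Replacing the good candidate's $Y$ by its quality changes the joint law of the table and the good index by at most $1/100$. After this replacement, the two rows with $U\ne0$ are i.i.d. and sit at uniformly random positions. Any rule therefore finds the good candidate with conditional probability at most $0.51$. Its regret is at least $0.49(\sqrt m-100)/(2e)$. ∎

**Lower bound in Theorem 9.** Take $m=1$ and a uniform sign $\beta$. Put

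$$n=\min\{K-1,\lfloor\sqrt\Lambda/20\rfloor\},\qquad L=100n,\qquad x=\sqrt{\log n}.$$

For $k\le n$, the generator draws $q_k$ uniformly from $[2kL,(2k+1)L]$, with $U_k$ standard Gaussian. It stops at the first $\tau$ with $x\le|U_\tau|\le2x$, which exists with probability $1-o(1)$ as $n\to\infty$. It then proposes one candidate with quality uniform on $[Y_\tau,Y_\tau+100]$ and a fresh Gaussian $U$. All remaining candidates have quality zero and no error. The qualities are predictable and lie in $[0,400n^2]\subset[0,\Lambda]$.

Given the earlier rows, changing the sign of $\beta$ changes the law of a first-phase row by at most $2/L$, and that of the extra row by at most $2/100$. The two laws of the table are thus within total variation $0.04$.

Suppose $\tau$ exists. If $\beta=\operatorname{sign}U_\tau$, then $q_\tau\le Y_\tau-x$, and selecting $\tau$ loses at least $x$. Under the opposite sign, $q_\tau\ge Y_\tau+x$, and selecting any other candidate loses at least $x-100$. Every decision therefore loses at least $x-100$ under one of the two signs. The Bayes regret is at least

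$$\tfrac12(0.96-o(1))(x-100)\ge c\sqrt{\log\min\{K,\Lambda\}}. \qquad ∎$$
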